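# Slowest Random Walks with Memory on Undirected Hypergraphs: A Permutation-Group Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A walker on an $m$-uniform hypergraph that remembers its last $m-1$ nodes relaxes at a rate set by an eigenvalue of a paired tensor. We study how slow this rate can be on undirected, unweighted hypergraphs with $n$ nodes, for $m\ge3$ and $n\ge C_0m^8$, where $C_0$ is an absolute constant. Up to a factor polynomial in $m$, we express the worst case through spectral gaps of Cayley graphs. As $m\to\infty$, the largest relaxation time is $\binom nm\binom n{m-1}e^{(2+o(1))\sqrt{m\ln m}}$ in discrete time and $\binom n{m-1}^2e^{(2+o(1))\sqrt{m\ln m}}$ in continuous time. For discrete-time walks that are primitive on their admissible histories, the exponential factor drops to at most quasi-polynomial. It is then polynomial if and only if the symmetric group has polynomial diameter, as has long been conjectured.

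## I. Introduction

The time a random walk needs to forget its starting point is a basic characteristic of diffusion on a network. For connected graphs on $n$ nodes the worst case is known. The largest inverse spectral gap is $(1+o(1))n^3/54$ in discrete time [3], and it has order $n^2$ in continuous time with unit rates [4].

Building on [2], Cui et al. [1] define a walk with memory on an $m$-uniform hypergraph, in which each new node completes the previous $m-1$ nodes to a hyperedge. Under U-primitivity, their Theorem 1 identifies the convergence rate with the modulus of the second U-eigenvalue. It gives no bound on that eigenvalue.

Two bodies of earlier work bear on its size.

*Walks on Eulerian digraphs* include the unfolded walk on an undirected hypergraph. The bound of Boczkowski, Peres and Sousi [5] therefore gives mixing time $O\big(m!\,(m-1)!\binom nm\binom n{m-1}\big)$ for the lazy version, within each communicating class. Weighted versions of the walk mix rapidly on sufficiently dense hypergraphs [6].

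*Simplicial complexes of large diameter* [7]–[10] show that two hyperedges can be about $\binom n{m-1}/(m-1)$ steps apart when $m$ is fixed and $n$ is large. These results concern unordered sets, whereas the walker also remembers an order.

In this work, we measure the cost of that order. A closed route through the hypergraph permutes the memory of the walker. The resulting permutations form Joswig's *group of projectivities* [11], which also appears in the study of tight cycles [12]. Mixing the memory amounts to walking on a Cayley graph of this group, and a single step of that walk can require a very long route.

**We make three contributions**, all for undirected, unweighted hypergraphs with $m\ge3$.

1. We bound the relaxation times of every such hypergraph in terms of its size and its group (Theorem 1).
2. For $n\ge C_0m^8$ and every nontrivial group, we construct a hypergraph that attains the worst-case discrete-time bound within a factor $O(m^6)$. If the group fixes a point, it also attains the continuous-time bound within $O(m^5)$ (Theorem 2).
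3. In the same range, we deduce that the correct replacement for $m!\,(m-1)!$ in the relaxation time is $e^{(2+o(1))\sqrt{m\ln m}}$. Under U-primitivity it is at most quasi-polynomial, and a polynomial bound is equivalent to the diameter conjecture for the symmetric group (Theorem 3).

**Notation:** $S_m$ and $\mathrm{Alt}_m$ are the symmetric and alternating groups, and $\mathbb Z_m$ is the set of residues modulo $m$. Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm. The letter $c$ denotes a positive absolute constant that may change between occurrences. The absolute constant $C_0$ is sufficiently large.

## II. Preliminaries on Walks with Memory and Permutation Groups

This section defines the relaxation times, attaches a group to a hypergraph, and lists the results on groups that we use.

### A. The Walk and Its Relaxation Times

Let $\mathcal H$ be a family of $m$-subsets of $n$ nodes, with $m\ge3$. Isolated nodes are allowed. The adjacency tensor has $A_{i_1\cdots i_m}=1$ if $\{i_1,\dots,i_m\}\in\mathcal H$, and zero otherwise.

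A *facet* is an $(m-1)$-subset $\sigma$ of a hyperedge. Its degree $D(\sigma)$ is the number of hyperedges containing it. An *admissible history* is an ordering of a facet.

Following [1], the walker may move from $(i_2,\dots,i_m)$ to $(i_1,\dots,i_{m-1})$ whenever $A_{i_1\cdots i_m}=1$. In discrete time it chooses uniformly among these moves. In continuous time each move has rate one.

We write $\widetilde P$ and $\widetilde{\mathcal Q}$ for the paired transition and rate tensors. We always restrict them to admissible histories, since the other histories have tail degree zero and are never entered. As in [1], *U-eigenvalues*, *U-irreducibility* and *U-primitivity* are the eigenvalues, irreducibility and primitivity of the unfolded matrices.

**Definition 1 (Relaxation times).** Set
$$\tau_{\rm d}=\max_{|\lambda|<1}\frac1{1-|\lambda|},\qquad \tau_{\rm c}=\max_{\mu\ne0}\frac1{|\mathrm{Re}\,\mu|},$$
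where $\lambda$ and $\mu$ range over the U-eigenvalues of $\widetilde P$ and $\widetilde{\mathcal Q}$, respectively. An empty maximum is zero.

In the *dual graph*, two hyperedges are adjacent if they share a facet. We call $\mathcal H$ *tightly connected* if this graph is connected. Both unfolded matrices are block diagonal over the components of the dual graph. It therefore suffices to treat tightly connected hypergraphs, and U-irreducibility requires tight connectivity.

### B. The Labeled Digraph and the Group of Projectivities

**Definition 2 (Labeled digraph).** A *labeling* of a hyperedge or facet is an injective map from it to $\mathbb Z_m$. The vertices of the digraph $\Gamma$ are the labeled facets. Each labeled hyperedge $\phi$ contributes the directed cycle
$$\phi^{(0)}\to\phi^{(1)}\to\dots\to\phi^{(m-1)}\to\phi^{(0)},$$
where $\phi^{(a)}$ is obtained by deleting the node with label $a$.

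A labeled facet with missing label $a$ encodes a clock value $a$ together with a history. The history lists the nodes with labels $a-1,a-2,\dots,a-m+1$. Along an arc, the new node receives label $a$, the oldest node is dropped, and the clock advances. Thus $\Gamma$ describes the walk together with its number of steps modulo $m$.

A vertex $u$ over the facet $\sigma$ has in-degree and out-degree $D(u):=D(\sigma)$. Hence the components of $\Gamma$ are strongly connected. Define
$$(\mathcal Lf)(u)=\sum_{v:\,u\to v}\big(f(u)-f(v)\big),\qquad \mathcal E(f)=\sum_{u\to v}|f(u)-f(v)|^2 .$$
Because in-degrees equal out-degrees, on each component we have
$$\sum_u(\mathcal Lf)(u)=0,\qquad \mathrm{Re}\sum_u\overline{f(u)}\,(\mathcal Lf)(u)=\tfrac12\mathcal E(f).\tag{1}$$

A labeling is *transported* to an adjacent hyperedge by giving the entering node the label of the leaving node. Two distinct labeled hyperedges have intersecting cycles exactly when one is the transport of the other.

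**Definition 3 (Group of projectivities [11]).** Let $\mathcal H$ be tightly connected and fix $e_0\in\mathcal H$. Transport along a closed walk at $e_0$ in the dual graph has the form $\phi\mapsto\phi\circ s$, where $s$ is a permutation of $e_0$. These permutations form the *group* $G\le S_m$ of $\mathcal H$.

The labelings of $e_0$ in one component of $\Gamma$ form a coset $\phi G$. Each component thus contains $|G|$ labelings of every hyperedge and of every facet.

**Lemma 1 (Spectrum and primitivity).** *Let $\mathcal H$ be tightly connected with group $G$.*

1. *The equation $\mathcal Lf=(1-\lambda)Df$ has a nonzero solution exactly when $\lambda$ is a U-eigenvalue of $\widetilde P$ times an $m$-th root of unity. Every such $\lambda$ lies in the convex hull of the $m$-th roots of unity.*
2. *Every U-eigenvalue of $-\widetilde{\mathcal Q}$ is an eigenvalue of $\mathcal L$. The converse holds if $G$ fixes a point.*
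3. *$\widetilde P$ is U-primitive if and only if $G=S_m$. Also, $\widetilde{\mathcal Q}$ is U-irreducible if and only if $G$ is transitive on the $(m-1)!$ cyclic orders of $e_0$.*

*Proof.* 1) The transition matrix of the simple random walk on $\Gamma$ is the Kronecker product of the unfolded transition matrix with a cyclic shift of order $m$. This gives the first claim. For a nonzero solution $f$,
$$\lambda\sum_\phi\sum_a|f(\phi^{(a)})|^2=\sum_\phi\sum_a\overline{f(\phi^{(a)})}\,f(\phi^{(a+1)}).$$
Fourier expansion on each cycle expresses $\lambda$ as a convex combination of $m$-th roots of unity.

2) On functions that ignore the clock, $-\mathcal L$ acts as the generator of the walk. Now suppose that $G$ fixes a node of $e_0$. That node has the same label in all labelings of $e_0$ within one component. Shifting all labels by a nonzero constant therefore moves every component to a different one. So forgetting the clock maps each component isomorphically onto a communicating class.

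3) If $\widetilde P$ is U-primitive, any two histories are joined by walks of every large length, so $\Gamma$ is connected. Conversely, suppose that $\Gamma$ is connected. Then all histories communicate, and each lies on a closed walk of length $m$ and on one of length $1$ modulo $m$. This gives U-primitivity. Finally, $\Gamma$ is connected exactly when $G=S_m$.

Forgetting the clock identifies labelings that differ by a constant. Hence the communicating classes correspond to the orbits of $G$ on cyclic orders. ∎

For example, take $m=3$ and the hyperedges $\{i,i+1,i+2\}$ with $i\in\mathbb Z_5$. One turn around this ring rotates the labels, so $G$ has order three. It fixes both cyclic orders, and the walk has two communicating classes.

### C. Spectral Gaps and Diameters of Cayley Graphs

**Definition 4 (Worst-case gap and diameter).** Let $\Sigma$ generate a nontrivial group $G$, and write $f^s(g)=f(gs)$. Put
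$$\gamma(G,\Sigma)=\min\Big\{\sum_{s\in\Sigma}\|f-f^s\|^2:\ \sum_gf(g)=0,\ \|f\|=1\Big\}.$$
Let $t(G)$ be the maximum of $1/\gamma(G,\Sigma)$ over all generating sets. Let $\mathrm{diam}(G)$ be the largest diameter of the corresponding undirected Cayley graphs. For the trivial group, set $t(G)=1/4$.

We use the following published results.

- **(F1)** Chains of subgroups of $S_m$ have length less than $2m$ [13]. Hence every generating set of $G\le S_m$ contains a generating subset of size at most $2m$.
- **(F2)** The largest order of an element of $S_m$ is $e^{(1+o(1))\sqrt{m\ln m}}$ [14].
- **(F3)** Uniformly over $G\le S_m$, we have $\mathrm{diam}(G)\le e^{(1+o(1))\sqrt{m\ln m}}$ [15].
- **(F4)** The diameters of $S_m$ and $\mathrm{Alt}_m$ are at most $\exp(O(\ln^4m\,\ln\ln m))$ [16].
- **(F5)** For $m\ge7$, a subgroup of index at most $m$ in $S_m$ is $S_m$, $\mathrm{Alt}_m$, or a point stabilizer $S_{m-1}$ [17, Sec. 5.2].

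The *diameter conjecture* asserts that $\mathrm{diam}(S_m)\le m^{O(1)}$; see [16], [18]. The next comparison is standard (cf. [19]), and we include its proof.

**Lemma 2 (Gap versus diameter).** *Let $G\le S_m$ be nontrivial. Each maximum in Definition 4 is attained with $|\Sigma|\le2m$, and*
$$\max\Big\{\frac14,\ \frac{\mathrm{diam}(G)}{9m^3}\Big\}\le t(G)\le\mathrm{diam}(G)^2 .$$
*If $G$ is cyclic of order $k$, then $t(G)\ge k^2/40$.*

*Proof.* Removing a redundant generator cannot increase $\gamma$ or decrease the diameter. So we may take $\Sigma$ minimal, and then $|\Sigma|\le2m$ by (F1).

Omitting one element of $\Sigma$ leaves generators of a proper subgroup. The centered indicator of that subgroup shows that $\gamma\le4$.

For $f$ of mean zero, $2\|f\|^2$ is the average of $\|f-f^h\|^2$ over $h\in G$. Since $\|f-f^h\|\le\mathrm{diam}(G)\max_{s\in\Sigma}\|f-f^s\|$, the upper bound follows.

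Let $\mathcal C$ be the matrix of the quadratic form in Definition 4. Then $I-\mathcal C/(8m)$ is positive semidefinite. The entries of its $j$-th power are within $e^{-j/(8mt(G))}$ of $1/|G|$, so none vanishes once $j>8mt(G)\ln|G|$. Hence
$$\mathrm{diam}(G)\le1+8mt(G)\ln m!\le9m^3t(G).$$

A cyclic group with a single generator has $\gamma=2-2\cos(2\pi/k)\le40/k^2$. ∎

## III. Worst-Case Relaxation Times for a Given Group

We first prove an upper bound for all hypergraphs and then construct hypergraphs that nearly attain it.

### A. Upper Bound

In this subsection, $\mathcal H$ is tightly connected with $N_e$ hyperedges, $N_f$ facets and group $G$.

**Lemma 3 (Variation over one facet).** *Let $f$ be a complex function on a component of $\Gamma$. There is a constant $z$ such that, for every facet $\sigma$,*
$$\sum_{u\text{ over }\sigma}|f(u)-z|^2\le24\,m\,t(G)\,N_f\,\mathcal E(f).$$

*Proof.* Take a shortest-path tree of the dual graph rooted at $e_0$. Each hyperedge on a shortest path brings at least $m-1$ new facets, as observed in [7]. So every path from the root has at most $N_f/(m-1)$ hyperedges.

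Transport along the tree indexes by $G$ the labelings of each hyperedge that lie in our component. For adjacent $e,e'$ there is an element $s(e,e')\in G$ such that the cycle $(e,g)$ meets the cycle $(e',g\,s(e,e'))$ for every $g$. These elements generate $G$, and they equal the identity on tree edges.

Let $f_e(g)$ be the mean of $f$ on the cycle $(e,g)$. Let $\mathcal E_e$ be the part of $\mathcal E(f)$ contributed by the cycles over $e$, and put $a_e=\frac12\sqrt{m\mathcal E_e}$.

Two values of $f$ on a cycle differ by at most half the total variation around it. By Cauchy–Schwarz, the vector of values of $f$ over any facet of $e$ is therefore within distance $a_e$ of $f_e$. In particular,
$$\|f_e-f_{e'}^{\,s(e,e')}\|\le a_e+a_{e'}.\tag{2}$$
Sum (2) along the tree path from $e_0$ to $e$ and apply Cauchy–Schwarz again. Since $m/(m-1)\le3/2$,
$$\|f_e-f_{e_0}\|+a_e\le2\sum_{e''\text{ on the path}}a_{e''}\le b:=\sqrt{\tfrac32N_f\,\mathcal E(f)}.\tag{3}$$

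By (2) and (3), $\|f_{e_0}-f_{e_0}^s\|\le2b$ for every $s=s(e,e')$. By (F1), at most $2m$ of these elements suffice to generate $G$. If $z$ is the mean of $f_{e_0}$, then
$$\|f_{e_0}-z\|^2\le8mt(G)b^2.$$
Using (3) once more, the sum in the lemma is at most $\big(1+\sqrt{8mt(G)}\big)^2b^2$. This is at most $16mt(G)b^2$, because $mt(G)\ge3/4$. ∎

**Theorem 1 (Upper bound).** *For every tightly connected hypergraph with $m\ge3$,*
$$\tau_{\rm d}\le96\,m^2\,t(G)\,N_eN_f,\qquad \tau_{\rm c}\le48\,m\,t(G)\,N_f^2 .$$

*Proof.* Let $\mathcal Lf=\mu f$ with $\mu\ne0$, and restrict $f$ to a component on which it is nonzero. By (1), $f$ has mean zero. Summing Lemma 3 over the facets gives
$$\|f\|^2\le\|f-z\|^2\le24mt(G)N_f^2\,\mathcal E(f)=48mt(G)N_f^2\,\mathrm{Re}\,\mu\;\|f\|^2 .$$
With Lemma 1(2), this proves the bound on $\tau_{\rm c}$.

Now take a U-eigenvalue of $\widetilde P$ of modulus $r<1$. By Lemma 1(1) and complex conjugation, there is a nonzero solution of $\mathcal Lf=(1-\lambda)Df$ on one component, with $\lambda=re^{i\theta}$ and $0\le\theta\le\pi/m$.

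By (1), $\sum_uD(u)f(u)=0$. Repeat the previous argument with weights $D(\sigma)$, whose sum is $mN_e$. This gives
$$1-\mathrm{Re}\,\lambda\ge\frac1{48m^2t(G)N_eN_f}.$$

Since $\lambda$ lies in the polygon of Lemma 1(1), we have $r\cos(\pi/m-\theta)\le\cos(\pi/m)$. Therefore
$$1-r\ge\cos(\pi/m-\theta)-\cos(\pi/m)\ge1-\cos\theta,$$
where the last step holds because the sine increases on $[0,\pi/m]$. Thus $1-\mathrm{Re}\,\lambda\le2(1-r)$, and the bound on $\tau_{\rm d}$ follows. ∎

**Remark 1.** The use of short cycles to control a nonreversible chain is familiar from centered random walks [20]. The gain over the general Eulerian bound [5] comes from Lemma 3, which treats all labelings of a facet at once and so loses no factor of $|G|$.

### B. Long Corridors

A *corridor* [7] is a sequence of distinct hyperedges in which two share a facet if and only if they are consecutive. For fixed $m$ and large $n$, the corridors of [9], [10] are longer than the ones below. We need a special form, and we need it already when $n$ is polynomial in $m$.

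**Lemma 4 (Corridors).** *Let $X,Y$ be disjoint sets with $|X|=p\le n$ and $m-2\le|Y|\le n$. Suppose that $\ell:=\lfloor p^2/(64mn)\rfloor\ge3$. Then there is a corridor that consists, for each $(m-2)$-set $y\subseteq Y$, of $\ell$ consecutive hyperedges of the form $y\cup\{x,x'\}$ with $x,x'\in X$.*

*Proof.* Call two $(m-2)$-subsets of $Y$ *neighbors* if they differ by one exchange. Each has fewer than $mn$ neighbors. The revolving-door order [21] lists all of them as $y_1,y_2,\dots$ so that consecutive sets are neighbors.

We construct paths $P_1,P_2,\dots$ with $\ell$ edges each in the complete graph on $X$. They will have two properties:

- $P_k$ starts with the last edge of $P_{k-1}$.
- If $j<k$ and $y_j,y_k$ are neighbors, then $P_j$ and $P_k$ share no edge, except that starting edge when $j=k-1$.

The sets $y_k\cup\{x,x'\}$ with $\{x,x'\}\in P_k$ then form a corridor. Indeed, two of them share a facet exactly when they have the same $y$ and touching edges, or the same edge and neighboring $y$.

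Choose $P_1$ arbitrarily. At stage $k$, call an edge *forbidden* if it lies on some $P_j$ with $j<k$ and with $y_j$ a neighbor of $y_k$ or of $y_{k+1}$. There are at most $2mn\ell$ forbidden edges. Call a vertex *heavy* if it meets more than $p/4$ of them. At most $16mn\ell/p\le p/4$ vertices are heavy.

Start $P_k$ with the last edge of $P_{k-1}$, in the same direction. Extend it greedily through new vertices that are not heavy, as follows.

At the first extension, avoid the edges of those $P_j$ with $j<k$ and $y_j$ a neighbor of $y_k$. At most $p/4+1$ such edges meet the current vertex, because it was not heavy at stage $k-1$. At every later extension, avoid all forbidden edges. Each time at most $(p/4+1)+p/4+\ell<p$ vertices are excluded, so the extension is possible.

Since $\ell\ge3$, the last edge of $P_k$ is not forbidden. It is therefore a valid first edge for $P_{k+1}$, and both properties are maintained. ∎

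### C. A Hypergraph with a Prescribed Group

Fix $n\ge C_0m^8$, a nontrivial group $G\le S_m$, and a generating set $\Sigma$ with $|\Sigma|\le2m$. Choose disjoint node sets with
$$|X_1|=|X_2|=\Big\lfloor\frac n{4m}\Big\rfloor,\quad |R|=m^7,\quad |Z|=12m^2,\quad |Y|=m^2\nu,$$
where $\nu=\lceil(1-1/m)n/m^2\rceil$. They fit into $n$ nodes when $C_0$ is large.

Lemma 4 gives corridors on $X_1\cup Y$ and on $X_2\cup Y$ with the same number $M$ of hyperedges. Put $L=\lfloor M/(4m)\rfloor$. We have $\ell\ge cn/m^3$ and
$$\binom{|Y|}{m-2}\ge\Big(1-\frac2m\Big)^{m-2}\binom n{m-2}\ge e^{-2}\binom n{m-2}.$$
Consequently,
$$M\ge\frac c{m^2}\binom n{m-1},\qquad L\ge\frac c{m^3}\binom n{m-1}\ge10^6m^2|G|^3 .\tag{4}$$
The last inequality uses $\binom n{m-1}\ge(C_0m^7)^{m-1}$ and $|G|\le m^{m-1}$.

The hypergraph $\mathcal H_\Sigma$ has four parts.

*a) Tail.* The tail is the corridor on $X_1\cup Y$. Let $e_0$ be its first hyperedge, and let $G$ act on $e_0$. Choose a facet $\sigma_0$ of $e_0$ that lies in no other tail hyperedge.

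*b) Loops.* For each $s\in\Sigma$, take $L$ consecutive hyperedges of the second corridor, discarding at least one hyperedge between different pieces. At each end of a piece, choose a facet that lies in no other hyperedge of the piece.

Join each end facet $\{a_1,\dots,a_{m-1}\}$ to $\sigma_0=\{b_1,\dots,b_{m-1}\}$ by a *connector*. Its hyperedges are the sets of $m$ consecutive terms of
$$a_1,\dots,a_{m-1},\ z_1,\dots,z_k,\ b_1,\dots,b_{m-1},\qquad 2m\le k<3m,$$
where the nodes $z_i\in Z$ are private to this connector.

Transport gives equal labels to positions that are congruent modulo $m$. Given a labeling of the end facet, the choice of $k$ selects the label missing from $\sigma_0$. The order of the $b_i$ then assigns the other labels arbitrarily. We can therefore choose the second connector so that transport from $e_0$ around the loop is $\phi\mapsto\phi\circ s$. Each loop has between $L$ and $2L$ hyperedges.

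*c) Blocks.* Split $Y$ into $m^2$ parts of size $\nu$, indexed by $\mathbb Z_{m^2}$. As in [22], let $\mathcal B$ be a largest family of $m$-subsets of $\mathbb Z_{m^2}$ with a common sum. Distinct members share at most $m-2$ elements.

For $B\in\mathcal B$, the *block* of $B$ consists of the $\nu^m$ hyperedges with one node in each part indexed by $B$. Different blocks share no facet. Their total number of hyperedges is at least
$$\frac{\nu^m}{m^2}\binom{m^2}m\ge\frac{|Y|^m}{2m^2\,m!}\ge\frac1{8m^2}\binom nm.\tag{5}$$

*d) Links.* For each $B$, choose a facet $\sigma_B$ of its block and an $(m-2)$-set $y_B\subset\sigma_B$. By Lemma 4, some facet $y_B\cup\{x_B\}$ is shared by two consecutive tail hyperedges. Add the hyperedges
$$\sigma_B\cup\{r_B\},\qquad y_B\cup\{r_B,x_B\}.$$
Here $r_B\in R$ is chosen so that $r_B\ne r_{B'}$ whenever $B\ne B'$ and $|B\cap B'|\ge m-3$. A greedy choice works. Indeed, a member of $\mathcal B$ is determined by any $m-1$ of its elements, so each $B$ has at most $\binom m3\binom{m^2}2<m^7$ such conflicts.

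These parts share only the intended facets:

- Facets of the two corridors meet $X_1$ and $X_2$, respectively, whereas block facets lie in $Y$.
- Apart from its two ends, every facet of a connector contains one of its private nodes.
- Apart from its two ends, every facet of a link contains $r_B$ and at least $m-3$ nodes of $\sigma_B$. It therefore belongs to no other link.

Call a facet a *joint* if it is $\sigma_0$ or is shared by consecutive hyperedges of the tail or of a loop. Declare one further facet of the last tail hyperedge to be a joint. Every tail or loop hyperedge then contains exactly two joints, and its other facets have degree one.

Fix a component $\Gamma'$ of $\Gamma$, and let $J$ be its set of labeled joints. The *skeleton* $\Gamma_0$ is the undirected graph on $J$ with one edge for each labeled tail or loop hyperedge. Let $\mathcal L_0$ be its Laplacian.

**Lemma 5 (Structure).** *The hypergraph $\mathcal H_\Sigma$ is tightly connected and has group $G$. Moreover:*

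1. *$\Gamma_0$ has a vertex for each $g\in G$. For each $g$ and each $s\in\Sigma$, it has a path from $g$ to $gs$ with between $L$ and $2L$ edges. Its remaining part is a pendant path with $M$ edges at each $g$.*
2. *There are maps $\alpha,\beta$ from the vertices of $\Gamma'$ to $J$ that fix $J$ pointwise. For every arc $u\to v$, we have $\alpha(u)=\alpha(v)$ if $u\notin J$, and $\beta(u)=\beta(v)$ if $v\notin J$. The joints $\alpha(u)$ and $\beta(u)$ are equal or adjacent.*
3. *For any function $h$ on $J$, the function $\mathcal L(h\circ\alpha)$ equals $\mathcal L_0h$ on $J$ and vanishes elsewhere.*
4. *Every vertex of $\Gamma'$ is within $4m$ steps of $J$.*

*Proof.* Delete one interior hyperedge from each loop. What remains is built from $e_0$ by repeatedly attaching a hyperedge or a block along a single facet. A labeling of that facet extends consistently to the attached object, where a block is labeled part by part. So the remainder has trivial group. Restoring the deleted hyperedges adds exactly the generators $s\in\Sigma$. This proves the claims about $\mathcal H_\Sigma$ and item 1.

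For $u\notin J$ on a tail or loop cycle, let $\alpha(u)$ be the next joint on the cycle and $\beta(u)$ the previous one. Every other $u\notin J$ lies in a labeled copy of a block with its link. That copy meets the rest of $\Gamma'$ at a single joint, which we take as both $\alpha(u)$ and $\beta(u)$. This gives item 2.

An arc leaving a joint either leads toward the other joint of a tail or loop cycle, or enters an attached copy on which $\alpha$ is constant. Together with item 2, this gives item 3.

Within a block, $m$ steps allow a free choice of node in every part, and fewer than $m$ further steps set the missing label. Crossing a link takes fewer than $2m$ steps. This gives item 4. ∎

### D. Lower Bound

The walk is not reversible, so a slowly varying test function does not by itself yield a small eigenvalue. We show that the inverse of the Laplacian is close to a self-adjoint operator, for which a test function does suffice.

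**Theorem 2 (Lower bound).** *Let $m\ge3$ and $n\ge C_0m^8$. For every nontrivial $G\le S_m$, there is a tightly connected hypergraph on $n$ nodes with group $G$ and*
$$\tau_{\rm d}\ge\frac c{m^4}\,t(G)\binom nm\binom n{m-1}.$$
*If $G$ fixes a point, the same hypergraph satisfies*
$$\tau_{\rm c}\ge\frac c{m^4}\,t(G)\binom n{m-1}^2.$$

*Proof.* Take $\mathcal H_\Sigma$ with $\gamma(G,\Sigma)=1/t(G)$. Give each facet, and each vertex over it, the weight $w=D$ in discrete time and $w=1$ in continuous time. Write $W=\mathrm{diag}(w)$.

Let $w_0$ be the total weight of the facets of the tail, links and blocks. Then $w_0\ge(m-1)M$. The remaining facets have total weight at most $m\cdot2m\cdot2L\le mM$. Hence $\Gamma'$ has total weight at most $3|G|w_0$.

Equip functions on $\Gamma'$ with the inner product weighted by $w$. Let $\Theta$ be the orthogonal projection onto the functions of weighted mean zero. On that subspace $W^{-1}\mathcal L$ is invertible, and we call its inverse $K$. Operator norms below refer to this inner product.

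*Step 1: a formula for $K$.* By (1), the submatrix of $\mathcal L$ on the vertices outside $J$ is invertible. Let $\Phi_1$ be its inverse, padded with zeros.

Take a function $b$ with $\sum_ub(u)=0$. Put $h=\Phi_1b$ and $\bar b(j)=\sum_{\beta(v)=j}b(v)$ for $j\in J$. Then $h=0$ on $J$ and $\mathcal Lh=b$ outside $J$.

Every $v\notin J$ receives all of its $D(v)$ incoming arcs from $\beta^{-1}(\beta(v))$. So $\mathcal Lh$ sums to zero over each set $\beta^{-1}(j)$, and
$$(\mathcal Lh)(j)=b(j)-\bar b(j).$$

Let $\mathcal L_0^+$ be the pseudoinverse of $\mathcal L_0$. By Lemma 5(3), $f=h+(\mathcal L_0^+\bar b)\circ\alpha$ solves $\mathcal Lf=b$. Therefore
$$K=\Theta\Phi W,\qquad \Phi(u,v)=\mathcal L_0^+\big(\alpha(u),\beta(v)\big)+\Phi_1(u,v).$$

*Step 2: a self-adjoint approximation.* On the same subspace define
$$K_0=\Theta\Phi_0W,\qquad \Phi_0(u,v)=\mathcal L_0^+\big(\alpha(u),\alpha(v)\big).$$
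This operator is self-adjoint and positive semidefinite.

For adjacent joints, the difference of the corresponding columns of $\mathcal L_0^+$ is the mean-zero potential of a unit current between them. Its oscillation is their effective resistance, which is at most one. So its entries have modulus at most one. Since the rows of $\mathcal L_0^+$ sum to zero, all entries of $\mathcal L_0^+$ have modulus at most $|J|\le3|G|M$.

Next let $h$ be the column of $\Phi_1$ at a vertex $v\notin J$. By (1), $\mathcal E(h)=2h(v)$. By Lemma 5(4),
$$h(u)^2\le4m\,\mathcal E(h)=8m\,h(v)\quad\text{for all }u.$$
Taking $u=v$ first, we obtain $|h|\le8m$.

Thus all entries of $\Phi-\Phi_0$ have modulus at most $9m$. It follows that
$$\|K-K_0\|\le\delta:=27m|G|w_0,\qquad \operatorname{tr}K_0\le9|G|^2w_0M.\tag{6}$$

*Step 3: the norm of $K_0$.* Let $\chi$ be a real minimizer in the definition of $\gamma(G,\Sigma)$. Extend it to $\Gamma_0$, linearly along the paths from $g$ to $gs$ and constantly along the pendant paths. Subtract a constant $z$ to obtain a function $h$ for which $f=h\circ\alpha$ has weighted mean zero. Then
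$$h^\top\mathcal L_0h\le\frac1{L\,t(G)},\qquad \langle f,f\rangle\ge w_0\sum_g(\chi(g)-z)^2\ge w_0.$$

Put $b(j)=\sum_{\alpha(u)=j}w(u)f(u)$. This vector sums to zero, so Cauchy–Schwarz gives
$$\langle f,f\rangle^2=(b^\top h)^2\le(b^\top\mathcal L_0^+b)(h^\top\mathcal L_0h)=\langle f,K_0f\rangle\,h^\top\mathcal L_0h.$$
Hence
$$\rho:=\|K_0\|\ge w_0L\,t(G).\tag{7}$$

*Step 4: an eigenvalue of $K$.* Let $k$ be the number of eigenvalues of $K_0$ that are at least $\rho/2$. We have $t(G)\ge1/4$ and $M\le8mL$, so (6) and (7) give
$$k\le576m|G|^2,\qquad \frac\delta\rho\le\frac{108m|G|}L.$$
By (4), $2k\delta\le\rho/2$.

By the Bauer–Fike theorem [23], a perturbation of norm at most $\delta$ moves the spectrum of a self-adjoint matrix into the union of the closed discs of radius $\delta$ about its eigenvalues. Apply this to $K_0+\eta(K-K_0)$ for $0\le\eta\le1$.

Consider the connected component of this union that contains $\rho$. Consecutive centers in it are at most $2\delta$ apart. It contains at most $k$ centers, since otherwise $k+1$ of them would be at least $\rho-2k\delta\ge\rho/2$. So it lies within distance $\rho/2$ of $\rho$.

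By continuity of the eigenvalues in $\eta$, this component contains an eigenvalue of $K$. Thus $W^{-1}\mathcal L$ has an eigenvalue $\mu$ with $0<|\mu|\le2/\rho$.

*Step 5: the relaxation times.* In discrete time, $|\mu|\le8/L<2\sin(\pi/m)$. So $1-\mu$ is not an $m$-th root of unity, and Lemma 1(1) shows that $|1-\mu|<1$. The same lemma gives $\tau_{\rm d}\ge1/|\mu|\ge\rho/2$. By (5), $w_0\ge\binom nm/(8m)$. The first claim now follows from (4) and (7).

In continuous time, if $G$ fixes a point, Lemma 1(2) gives $\tau_{\rm c}\ge\rho/2$. The second claim follows from $w_0\ge(m-1)M$, (4) and (7). ∎

## IV. Application: The Slowest Walks and the Diameter Conjecture

We now maximize over the group. Define
$$T_{\rm d}=\frac{\max\tau_{\rm d}}{\binom nm\binom n{m-1}},\qquad T_{\rm c}=\frac{\max\tau_{\rm c}}{\binom n{m-1}^2},$$
where the maxima range over all undirected, unweighted $m$-uniform hypergraphs on $n$ nodes.

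Define $T_{\rm d}^\circ$ and $T_{\rm c}^\circ$ in the same way under the convergence hypotheses of [1]. These are U-primitivity of $\widetilde P$ and U-irreducibility of $\widetilde{\mathcal Q}$, respectively, here imposed on admissible histories. The *exponent* of a U-primitive $\widetilde P$ is the least $k$ for which the $k$-th power of its unfolding is positive.

**Theorem 3 (Slowest walks).** *The following statements hold uniformly for $m\ge3$ and $n\ge C_0m^8$.*

1. **General case:** *As $m\to\infty$, both $T_{\rm d}$ and $T_{\rm c}$ equal $e^{(2+o(1))\sqrt{m\ln m}}$.*

2. **Primitive and irreducible cases:** *We have*
$$c\,m^{-4}t(S_m)\le T_{\rm d}^\circ\le96\,m^2t(S_m),\qquad T_{\rm c}^\circ\ge c\,m^{-4}t(S_{m-1}).$$
*Both $T_{\rm d}^\circ$ and $T_{\rm c}^\circ$ are at most $\exp(O(\ln^4m\,\ln\ln m))$.*

3. **Equivalence:** *$T_{\rm d}^\circ\le m^{O(1)}$ if and only if $\mathrm{diam}(S_m)\le m^{O(1)}$. A polynomial bound on $T_{\rm c}^\circ$ also implies this diameter bound.*

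4. **Exponent:** *The largest exponent of a U-primitive walk lies between*
$$c\,m^{-3}\,\mathrm{diam}(S_m)\binom n{m-1}\quad\text{and}\quad4\,\mathrm{diam}(S_m)\binom n{m-1}.$$

*Proof.* 1) Apply Theorem 1 to each component of the dual graph, and bound $t(G)$ by Lemma 2 and (F3). For the lower bounds, apply Theorem 2 to the cyclic group generated by an element of largest order in $S_{m-1}$. This group fixes a point, and Lemma 2 and (F2) give the claim.

2) The bounds on $T_{\rm d}^\circ$ follow from Theorems 1 and 2 with $G=S_m$, by Lemma 1(3). The group $S_{m-1}$ is transitive on cyclic orders and fixes a point, which gives the lower bound on $T_{\rm c}^\circ$.

A group that is transitive on cyclic orders has at least $(m-1)!$ elements, and so has index at most $m$. The quasi-polynomial bounds therefore follow from Theorem 1, Lemma 2, (F4) and (F5).

3) Combine item 2 with the two-sided comparison in Lemma 2.

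4) Put $d=\mathrm{diam}(S_m)$, and let $\Delta$ be the depth of the tree in the proof of Lemma 3. Any labeled hyperedge can be transported to any other as follows. Move along the tree to $e_0$, apply at most $d$ generators $s(e,e')$, and move along the tree to the target. Each generator costs at most $2\Delta+1$ moves.

This route uses at most $(2\Delta+1)(d+1)\le4dN_f/(m-1)$ cycles. Each is crossed in at most $m-1$ steps, so $\Gamma$ has directed diameter at most $4dN_f$. For any $k\ge4dN_f$, two histories are thus joined by a walk whose length is at most $k$ and congruent to $k$ modulo $m$. Adding $m$-cycles makes the length exactly $k$. This proves the upper bound.

For the lower bound, take $\mathcal H_\Sigma$ for a generating set of $S_m$ with diameter $d$ and $|\Sigma|\le2m$. Two joints are at distance at least $Ld$ in $\Gamma_0$, and one step in $\Gamma$ moves $\alpha$ by at most one edge. If the exponent is $k$, then $\Gamma$ has directed diameter less than $k+m$. Hence $k>Ld-m$, and (4) completes the proof. ∎

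**Remark 2.** For fixed $m\ge3$, Theorems 1 and 2 give the worst-case orders $n^{2m-1}$ in discrete time and $n^{2m-2}$ in continuous time, with or without the hypotheses of [1]. They extend the orders $n^3$ and $n^2$ for graphs. When $n$ is polynomial in $m$, the factor in Theorem 3(1) exceeds every fixed power of $n$ for large $m$.

**Remark 3.** The nonlinear Laplacian approximation of [1] has no mode this slow at its uniform equilibrium. For an undirected hypergraph it reads
$$\dot x_i=\sum_{j,i_3,\dots,i_m}A_{iji_3\cdots i_m}(x_j-x_i)\,x_{i_3}\cdots x_{i_m}.$$
Consider a tightly connected hypergraph with $n'\le n$ non-isolated nodes. At the uniform distribution on these nodes, the Jacobian is $-(n')^{2-m}$ times the Laplacian of a connected graph with weights at least one. That Laplacian has gap at least $2-2\cos(\pi/n')\ge4/(n')^2$ [4]. So the local time constant is at most $n^m/4$, whereas $\tau_{\rm c}$ can have order $n^{2m-2}$.

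Our lower bounds concern the joint distribution of the memory. We do not estimate how strongly the slowest mode appears in the node marginal.

## V. Conclusion

For undirected, unweighted hypergraphs with $m\ge3$ and $n\ge C_0m^8$, we have determined the worst discrete-time relaxation time for each nontrivial group of projectivities, up to a factor polynomial in $m$. The same holds in continuous time for groups that fix a point. The unrestricted worst case is governed by the largest order of a permutation. Under U-primitivity, improving the quasi-polynomial factor to a polynomial is equivalent to the diameter conjecture for $S_m$, which we do not settle. The exact power of $m$, the range of smaller $n$, and the leading constant for $m=3$ are left open.
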